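# Dynamic Mirror Descent Is Not Universal: Multi-Agent Tracking without Bregman Non-Expansiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for tracking with Mirror Descent require that the known target dynamics expand neither the norm nor the Bregman divergence. We ask whether the second requirement can always be met, or safely ignored, once the mirror map is tailored to the dynamics. It cannot. For each $1<p<2$ we exhibit a linear contraction, a delay line, on a quotient of $L^p$. Over $T$ rounds with total noise $P$, the best regret of dynamic Mirror Descent over all mirror maps and constant step sizes is of exact order $T^{1/p}(1+P)^{1-1/p}$ for one agent. The lower bound holds on every network. In dimension $d$, the requirement leaves no mirror map with a better guarantee than the Euclidean one. We then give a decentralized algorithm whose regret is $O(\sqrt{T(1+P)})$ with high probability, for all power-bounded dynamics and every norm with a strongly convex square. This bound needs no Bregman condition and contains neither the dimension nor a logarithm of $T$.

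## I. Introduction

A standard way to track a moving target is to correct the current estimate with a new observation and then propagate it through a model of the motion. Hall and Willett [3] took the correction to be a Mirror Descent step. Shahrampour and Jadbabaie [1], [2] added a consensus step and bounded the dynamic regret of a network whose target follows known linear dynamics $A$ up to adversarial noise.

Assumption 5 of [1] has two parts: $\|A\|\le1$, and $D(Ax,Ay)\le D(x,y)$ for the Bregman divergence $D$. In the Euclidean case they say the same thing. In general, the first describes the target, while the second also constrains the designer's mirror map. Without dynamics, a suitable mirror map always gives nearly optimal regret, by the universality theorem of Srebro, Sridharan, and Tewari [4]. This suggests a question: *if $\|A\|\le1$ and the mirror map may depend on $A$, can the algorithm always be made to track at the optimal rate?*

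We show that it cannot, and that it can lose a power of $T$ arbitrarily close to $1/2$. The algorithm remembers its observations only through its estimate, and the dynamics can erase that memory. In our example, every mirror map admits a large gradient whose entire effect lies in the kernel of $A$. The times at which this gradient arrives carry information about the target, yet no agent's estimate ever moves.

The tracking problem itself is no harder in this example. We propose an algorithm that transports gradients backward through the dynamics and accumulates them on several time scales. It attains the rate $\sqrt{T(1+P)}$ without the three Bregman assumptions of [1].

**Related Literature on Dynamic Regret and Mirror Maps:** Dynamic regret originates with Zinkevich [5]. For $A=I$, the rate $\sqrt{T(1+P)}$ cannot be improved [6], [7], and [6] attains it for Euclidean contractions. The non-Euclidean guarantees of [1]–[3] rely on control of the divergence under the dynamics. Cheng, Levy, and Duchi [8] show that *quadratic* mirror maps lose a factor $d^{1/p-1/2}$ on $\ell_p$ balls. We find that dynamics can impose this loss on *all* mirror maps. For problems without target dynamics, [9] relaxes the conditions on the mirror map in distributed optimization, and [10] gives the nearly optimal dependence on the spectral gap, which we do not pursue.

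Our algorithm borrows three ideas: consensus on accumulated gradients [11], summing learners over a multiresolution dictionary [12], and enforcing constraints by a distance penalty [13]. Our lower bounds exploit the failure of Parseval's inequality outside Hilbert space, in the spirit of Kwapień [14].

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert_*$, $A^*$ | Dual norm, adjoint of $A$ |
| $x(k)$, $e_k$ | The $k$-th entry of $x$, the $k$-th unit sequence ($k\ge0$) |
| $q$ | The conjugate exponent $p/(p-1)$ |
| $s_+$ | $\max\{s,0\}$ |
| $\sigma_2(W)$ | Second largest eigenvalue modulus of $W$ (zero if $n=1$) |
| $c_p,C_p$ | Positive constants depending only on $p$ |

## II. Problem Formulation and Algorithm

### A. Dynamical Model and Regret

Let $\mathcal X$ be a closed convex subset of the unit ball of a real Banach space. The target $x_t^\star\in\mathcal X$ obeys
$$x^\star_{t+1}=A_tx^\star_t+v_t,\qquad \sum_{t<T}\|v_t\|\le P,\tag{1}$$
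where the linear maps $A_t$ and the budget $P\in[0,T-1]$ are known. Write $A_{t,a}=A_{t-1}\cdots A_a$, with $A_{a,a}=I$.

At time $t$, agent $i\in\{1,\dots,n\}$ forms an estimate $x_{i,t}\in\mathcal X$ and observes a noisy subgradient $g_{i,t}$ of its local loss $f_{i,t}$. The target is a minimizer of the global loss $f_t=\frac1n\sum_if_{i,t}$ on $\mathcal X$. As in [1], performance is measured by
$$\mathbf{Reg}_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^\star)\big).$$

### B. Technical Assumptions

**Assumption 1.** Each $f_{i,t}$ is convex and 1-Lipschitz on $\mathcal X$. The losses and the target at time $t$ are determined by the past. We have $\|g_{i,t}\|_*\le1$, and the conditional mean $\nabla_{i,t}$ of $g_{i,t}$ given the past is a subgradient of $f_{i,t}$ at $x_{i,t}$.

**Assumption 2.** The communication matrix $W$ is symmetric and doubly stochastic, with $\sigma_2(W)<1$. We set $\tau=(3+\log n)/(1-\sigma_2(W))$.

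**Assumption 3.** For some $\kappa\ge1$, the function $\frac\kappa2\|\cdot\|^2$ is 1-strongly convex.

This holds with $\kappa=1/(p-1)$ in $L^p$ for $1<p\le2$ [15], and it passes to subspaces and quotients. By convex duality, the gradient $J$ of $\frac12\|\cdot\|_*^2$ is then $\kappa$-Lipschitz, and $\|J(z)\|=\|z\|_*$.

**Assumption 4.** We have $\|A_{t,a}\|\le M$ for all $a\le t$. Contractions satisfy this with $M=1$.

A *mirror map* is a strongly convex function $\mathcal R$ on $\mathcal X$ with a norm-continuous derivative. Its divergence is $D(x,y)=\mathcal R(x)-\mathcal R(y)-\langle\nabla\mathcal R(y),x-y\rangle$. When $0\in\mathcal X$ and $A_t\mathcal X\subseteq\mathcal X$, the algorithm of [1] starts from $x_{i,1}=0$ and iterates
$$\hat x_{i,t+1}=\arg\min_{x\in\mathcal X}\Big\{\eta_t\langle g_{i,t},x\rangle+D\Big(x,\sum_kW_{ik}x_{k,t}\Big)\Big\},\qquad x_{i,t+1}=A_t\hat x_{i,t+1}.\tag{2}$$
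The condition in question is
$$D(Ax,Ay)\le D(x,y)\quad\text{for all }x,y\in\mathcal X.\tag{3}$$
We assume it only where stated.

### C. Decentralized Tracking via Pulled-Back Gradients

Let $m=\lfloor\log_2(T/(1+P))\rfloor$. For each level $j=0,\dots,m$, cut the horizon into consecutive intervals of length $2^j$, the last possibly shorter. Let $a_j=a_j(t)$ be the first round of the level-$j$ interval containing $t$.

Agent $i$ keeps one dual vector $z^j_{i,t}$ per level and resets it to zero at the start of each interval of that level. With $\Psi(z)=\frac14\|z\|_*^4$, it computes
$$w_{i,t}=\sum_{j=0}^m\eta_{j,t}\,A_{t,a_j}\nabla\Psi(z^j_{i,t}),\qquad \eta_{j,t}=\eta_j\Big(2-\frac{t-a_j}{2^j}\Big).\tag{4a}$$
Its estimate $x_{i,t}$ is the point of $\mathcal X$ nearest to $w_{i,t}$. It then takes a subgradient $\nu_{i,t}$ of $\operatorname{dist}(\cdot,\mathcal X)$ at $w_{i,t}$ and updates
$$z^j_{i,t+1}=\sum_kW_{ik}z^j_{k,t}-A^*_{t,a_j}\big(g_{i,t}+3\nu_{i,t}\big).\tag{4b}$$

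The top level estimates where the target was at the start of its interval. Each lower level estimates the noise that has entered between the start of the parent interval and its own start. The stored vectors are never multiplied by $A_t$, so the dynamics cannot erase them.

## III. Theoretical Results

Our first result is a guarantee for the new algorithm. All proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1–4 hold. Put $Q=16M^2\kappa\tau$ and run (4a)–(4b) with $\eta_j=M\big((1+P)/(2^jQ^2T)\big)^{3/4}$. Then, for an absolute constant $C$ and with probability at least $1-\delta$,*
$$\mathbf{Reg}_T\le CM^2\sqrt{\kappa\,\tau\,T(1+P)}+4\sqrt{2T\log(1/\delta)}.$$

Three special cases place the bound in context.

▷ For Euclidean contractions, it recovers the tuned bound of [1], with $\log n$ in place of $\sqrt n$ under the root. The price is that agents exchange $m+1$ vectors per round instead of one.

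▷ In Hilbert space, it covers every power-bounded $A$. Some such operators are contractions in no equivalent Hilbert norm [16], so no bounded, strongly convex quadratic satisfies (3) for them.

▷ On the $\ell_1$ ball of $\mathbb R^d$ with $d\ge8$, apply it in the $\ell_p$ norm with $q=\log d$. The first term becomes $O(\sqrt{\tau T(1+P)\log d})$ for all $\ell_1$ contractions, including those with negative entries.

## IV. Example: Tracking a Waveform in a Delay Line

Fix $1<p<2$. Let $L^p_r$ be the real space of $L^p$ functions on the circle, with normalized measure, whose Fourier coefficients are real. Let $X$ be the space of real sequences $x=(x(0),x(1),\dots)$ for which
$$\|x\|=\min\big\{\|\varphi\|_{L^p}:\ \varphi\in L^p_r,\ \hat\varphi(k)=x(k)\text{ for all }k\ge0\big\}$$
is finite. Let $\mathcal X$ be its unit ball, and define
$$(Ax)(k)=x(k+1).$$
The target is thus a waveform that advances by one sample per round and is measured by the $L^p$ norm of its spectrum.

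The map $A$ multiplies a representative $\varphi(\theta)$ by $e^{-i\theta}$. Hence $\|A\|=1$ and $A\mathcal X=\mathcal X$. Since $X$ is a quotient of $L^p_r$, Theorem 1 applies with $M=1$ and $\kappa=1/(p-1)$.

Below, *worst-case regret* is the supremum over targets satisfying (1) and losses satisfying Assumption 1, with exact subgradients.

**Theorem 2.** *Let $A_t=A$ on $X$.*

*(i) Take any network, any mirror map, and any positive step sizes fixed in advance. Let $\lambda$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain some $\eta_t$ with $T/2<t\le T$. The worst-case regret of (2) is at least*
$$\frac{T^{1/p}(1+P)^{1/q}}{128\,\lambda}.$$

*(ii) For one agent, some mirror map and constant step size give worst-case regret at most $C_p\,T^{1/p}(1+P)^{1/q}$.*

The mirror map in (i) may depend on $A$, $T$, $P$, and $W$. Constant steps have $\lambda=1$, steps proportional to $t^{-1/2}$ have $\lambda\le2$, and any schedule with polynomial range has $\lambda=O(\log T)$. In particular, a noiseless target already costs (2) a regret of order $T^{1/p}$, whereas Theorem 1 gives $\sqrt T$.

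We next turn to finite dimensions. Let $X_d\subset X$ consist of the sequences supported on $\{0,\dots,d-1\}$, and let $\mathcal X$ be its unit ball. On $X_d$, the map $A$ is the nilpotent shift matrix. By the Riesz and Marcinkiewicz–Zygmund theorems [17], the norm is equivalent, uniformly in $d$, to the normalized $\ell_p$ norm of the discrete Fourier transform.

**Theorem 3.** *(i) Every 1-strongly convex mirror map on the unit ball of $X_d$ that satisfies (3) has*
$$\sup_{x,y\in\mathcal X}D(x,y)\ge\frac{d^{2/p-1}}{8q^2}.$$

*(ii) Let $T=2dN$ for an integer $N\ge1$, and let $P=0$. Let $A_t=A$ when $t>T/2$ and $N$ divides $t$, and $A_t=I$ otherwise. For any network, any mirror map, and any constant step size, the worst-case regret of (2) is at least*
$$\frac1{1000\,q}\min\big\{d^{1/p-1/2}\sqrt T,\ T/d\big\}.$$

Both bounds are sharp. Parseval's identity and the Hausdorff–Young inequality $\|\hat\varphi\|_{\ell_q}\le\|\varphi\|_{L^p}$ give $\|x\|\le\|x\|_2\le d^{1/p-1/2}\|x\|$ on $X_d$. So $\frac12\|x\|_2^2$ is 1-strongly convex, satisfies (3), and has $\sup D\le2d^{2/p-1}$. By the standard analysis, it gives one agent regret $O(d^{1/p-1/2}\sqrt T)$ in (ii). For $T\ge d^{1+2/p}$, therefore, no mirror map improves on gradient descent by more than a factor $C_p$. Theorem 1 removes the dependence on $d$ entirely.

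## V. Conclusion

We showed that Bregman non-expansiveness is a substantive restriction. Under a norm contraction, correcting and then propagating an estimate can be polynomially suboptimal for every mirror map, and we found the exact loss for a delay line. Accumulating pulled-back gradients restores the optimal rate for all power-bounded dynamics.

Our regret lower bound for time-invariant dynamics is infinite-dimensional. In $\mathbb R^d$, the time-invariant result concerns the cost of (3), while the regret bound advances the delay line only at prescribed times. We leave open a time-invariant regret bound in $\mathbb R^d$, as well as the case of contractions of the exact $\ell_p$ norm.

## VI. Appendix

In the lower bounds, all agents receive the same loss and the same subgradient. Their estimates then coincide, so we drop the index $i$. Subtracting an affine function from $\mathcal R$ leaves $D$ unchanged, so we assume $\mathcal R(0)=0$ and $\nabla\mathcal R(0)=0$.

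The dual of $X$ consists of the functions $g\in L^q_r$ with $\hat g(k)=0$ for $k<0$. The pairing is $\langle g,x\rangle=\int\varphi\bar g$ for any representative $\varphi$ of $x$. Thus $\|g\|_*=\|g\|_{L^q}$ and $A^*g=e^{i\theta}g$.

We begin with three lemmas.

**Lemma 4.** *For every mirror map on the unit ball of $X$ and every $\eta>0$, there is $\gamma$ with $\|\gamma\|_*=\eta$ such that the minimizer of $D(x,0)-\langle\gamma,x\rangle$ over $\mathcal X$ lies in $\ker A$.*

*Proof.* The functional $e_0^*:x\mapsto x(0)$ has norm one and attains its maximum on $\mathcal X$ at $e_0$. For $s\ge0$, put
$$\gamma_s=\nabla\mathcal R(\min\{s,1\}e_0)+(s-1)_+e_0^*.$$
By first-order optimality, the minimizer for $\gamma_s$ is $\min\{s,1\}e_0\in\ker A$. The norm $\|\gamma_s\|_*$ is continuous in $s$, vanishes at $s=0$, and is unbounded. It therefore takes the value $\eta$. ∎

**Lemma 5.** *(i) For every $\gamma\in X^*$ and $S\subseteq\{0,\dots,\ell-1\}$, there is $u\in X$ with $\|u\|\le1$ and*
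$$\sum_{k\in S}\langle\gamma,A^ku\rangle_+\ge\tfrac1{16}|S|\,\ell^{-1/q}\|\gamma\|_*.$$

*(ii) Let $\beta=1/(qd^{1/q})$, and let $\omega,\psi$ be independent uniform angles. Define $u\in X_d$ by $u(k)=\beta\cos(k\omega+\psi)$ for $k<d$. Then $\|u\|\le1$, the law of $u$ is symmetric, and for $k<d$,*
$$\mathbb E\big[\cos(k\omega+\psi)A^ku\big]=\tfrac\beta2e_0.$$

*Proof.* (i) Let $H=\max_{\|u\|\le1}\sum_{k\in S}|\langle\gamma,A^ku\rangle|$ and $K(\theta)=\sum_{k\in S}e^{ik\theta}$. For any $c_k\in[-1,1]$,
$$H\ge\Big\|\sum_{k\in S}c_k(A^*)^k\gamma\Big\|_*=\Big\|\gamma\sum_{k\in S}c_ke^{ik\theta}\Big\|_{L^q}.$$
Taking $c_k=\cos k\omega$ and $c_k=\sin k\omega$ gives $2H\ge\|\gamma\,K(\cdot+\omega)\|_{L^q}$ for every $\omega$. Averaging $q$-th powers over $\omega$ yields $2H\ge\|\gamma\|_{L^q}\|K\|_{L^q}$.

On the arc $|\theta|\le1/\ell$, which has measure $1/(\pi\ell)$, we have $\operatorname{Re}K\ge|S|/2$. Since $\pi^{1/q}<2$, it follows that $\|K\|_{L^q}\ge\frac14|S|\ell^{-1/q}$. For a maximizer $u$ or its negative, the positive parts sum to at least $H/2$.

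(ii) For $S=\{0,\dots,d-1\}$ we have $|K(\theta)|\le\min\{d,\pi/|\theta|\}$ on $[-\pi,\pi]$. Integration gives $\|K\|_{L^p}^p\le qd^{p-1}$, so $\|K\|_{L^p}\le1/\beta$. The function $\frac\beta2\big(e^{i\psi}K(\theta+\omega)+e^{-i\psi}K(\theta-\omega)\big)$ represents $u$, and hence $\|u\|\le1$. Shifting $\psi$ by $\pi$ gives the symmetry. Finally, $\mathbb E[\cos(k\omega+\psi)\cos(l\omega+\psi)]$ is $\frac12$ if $k=l$ and zero otherwise. ∎

**Lemma 6.** *Let $\mathcal X$ be the unit ball and $\|y\|\le\frac14$. Define*
$$\Gamma_y(x)=\|\nabla\mathcal R(x)-\nabla\mathcal R(y)\|_*+\tfrac43D(y,x),$$
*and let $x^+$ minimize $\langle g,\cdot\rangle+D(\cdot,x)$ over $\mathcal X$.*

*(i) If $\|g\|_*\le1$, then $\Gamma_y(x^+)\le\Gamma_y(x)+3$.*

*(ii) Some convex 1-Lipschitz loss minimized at $y$ has a subgradient $g$ at $x$, with $\|g\|_*\le1$, for which $x^+=y$ or $\Gamma_y(x^+)\le\Gamma_y(x)-1$. Such losses therefore steer $x$ to $y$ in at most $\Gamma_y(x)+1$ steps.*

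*Proof.* Optimality gives $\nabla\mathcal R(x^+)=\nabla\mathcal R(x)-g-\nu$, where $\langle\nu,x^+\rangle=\|\nu\|_*$. The three-point identity then yields
$$D(y,x^+)+\tfrac34\|\nu\|_*\le D(y,x)-D(x^+,x)+\langle g,y-x^+\rangle.\tag{5}$$
The first term of $\Gamma_y$ grows by at most $1+\|\nu\|_*$. By (5), the second grows by at most $\frac53-\|\nu\|_*$. This proves (i).

For (ii), let $h=\nabla\mathcal R(x)-\nabla\mathcal R(y)$ and $g=h/\max\{1,\|h\|_*\}$. Since $\langle h,x-y\rangle\ge0$, the vector $g$ is a subgradient of $\langle g,\cdot-y\rangle_+$ at $x$. If $\|h\|_*\le1$, then $x^+=y$. Otherwise, the first term of $\Gamma_y$ grows by at most $\|\nu\|_*-1$. Also,
$$\langle h,y-x^+\rangle=D(x^+,x)-D(x^+,y)-D(y,x)\le D(x^+,x),$$
so (5) shows that the second term decreases by at least $\|\nu\|_*$. ∎

### A. Proof of Theorem 1

Write $G=4M$, $\tilde g_{i,t}=g_{i,t}+3\nu_{i,t}$, and $h^j_{i,t}=A^*_{t,a_j}\tilde g_{i,t}$. Then $\|\tilde g_{i,t}\|_*\le4$ and $\|h^j_{i,t}\|_*\le G$. Let $\bar z^j_t$ and $\bar h^j_t$ denote averages over agents. Within an interval, $\bar z^j_{t+1}=\bar z^j_t-\bar h^j_t$. Define $\bar w_t$ by (4a) with $\bar z^j_t$ in place of $z^j_{i,t}$.

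*Network error.* We have $\sum_k|[W^l]_{ik}-\frac1n|\le\min\{2,\sqrt n\,\sigma_2(W)^l\}$, and these bounds sum over $l\ge0$ to at most $\tau$. Unrolling (4b) gives
$$\|z^j_{i,t}-\bar z^j_t\|_*\le\Delta_j:=G\min\{\tau,2^{j+1}\}.$$
Note that $\Delta_j\ge G$. From $\nabla\Psi(z)=\|z\|_*^2J(z)$ we obtain
$$\|\nabla\Psi(z+h)-\nabla\Psi(z)\|\le3\kappa\|h\|_*(\|z\|_*+\|h\|_*)^2.$$
Hence, whenever $\|h\|_*\le\Delta_j$,
$$\|\nabla\Psi(\bar z^j_t+h)-\nabla\Psi(\bar z^j_t)\|\le E_{j,t}:=6\kappa G\tau\big(\|\bar z^j_t\|_*^2+2^{j+1}G^2\tau\big).\tag{6}$$
In particular, $\|w_{i,t}-\bar w_t\|\le2M\sum_j\eta_jE_{j,t}$.

*Decomposition of the target.* To a top-level interval $I$ starting at $a$, assign $u_I=x_a^\star$. To a lower-level interval starting at $a$, whose parent starts at $a'$, assign
$$u_I=x^\star_a-A_{a,a'}x^\star_{a'}=\sum_{s=a'}^{a-1}A_{a,s+1}v_s.$$
If $I_j$ is the level-$j$ interval containing $t$, telescoping and $a_0=t$ give $x_t^\star=\sum_jA_{t,a_j}u_{I_j}$.

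At each lower level, $\|u_I\|\le2M$. The ranges $[a',a)$ are disjoint, so $\sum_I\|u_I\|\le MP$. The top level has at most $3(1+P)$ intervals, each with $\|u_I\|\le1$. Thus, at every level,
$$\sum_I\|u_I\|^{4/3}\le3M^{4/3}(1+P).\tag{7}$$

*Regret of one round.* Let $d_i=\|w_{i,t}-x_{i,t}\|$ and $\xi_t=\frac1n\sum_i\langle\nabla_{i,t}-g_{i,t},x_{i,t}-x_t^\star\rangle$. By Lipschitz continuity and convexity, the regret of round $t$ is at most
$$\xi_t+\frac1n\sum_i\langle g_{i,t},x_{i,t}-x_t^\star\rangle+\frac1{n^2}\sum_{i,k}\|x_{i,t}-x_{k,t}\|,$$
which is at most
$$\xi_t+\frac1n\sum_i\Big(\langle g_{i,t},w_{i,t}-x_t^\star\rangle+3d_i+2\|w_{i,t}-\bar w_t\|\Big).$$
Convexity of the distance gives $d_i\le\langle\nu_{i,t},w_{i,t}-x_t^\star\rangle$. Each summand is therefore at most $\langle\tilde g_{i,t},\bar w_t-x_t^\star\rangle+6\|w_{i,t}-\bar w_t\|$. The regret of the round is consequently at most
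$$\xi_t+\sum_{j=0}^m\Big(\big\langle\bar h^j_t,\ \eta_{j,t}\nabla\Psi(\bar z^j_t)-u_{I_j}\big\rangle+3G\eta_jE_{j,t}\Big).\tag{8}$$

*Summation over one interval.* Fix a level-$j$ interval $I=[a,b]$. Write $\Psi_t=\Psi(\bar z^j_t)$, where $\bar z^j_{b+1}$ is the value before the reset. Convexity and (6) give
$$\langle\bar h^j_t,\nabla\Psi(\bar z^j_t)\rangle\le\Psi_t-\Psi_{t+1}+GE_{j,t}.$$
Since $\Psi_a=0$, summation by parts gives
$$\sum_{t\in I}\eta_{j,t}(\Psi_t-\Psi_{t+1})\le-\eta_j2^{-j}\sum_{t\in I}\Psi_t-\eta_j\Psi_{b+1}.$$
By Young's inequality,
$$-\sum_{t\in I}\langle\bar h^j_t,u_I\rangle=\langle\bar z^j_{b+1},u_I\rangle\le\eta_j\Psi_{b+1}+\eta_j^{-1/3}\|u_I\|^{4/3}.$$
So $I$ contributes at most $\eta_j^{-1/3}\|u_I\|^{4/3}+\eta_j\sum_{t\in I}(5GE_{j,t}-2^{-j}\Psi_t)$ to the sum of (8). With $s=\|\bar z^j_t\|_*^2$ and $Q=\kappa\tau G^2$,
$$5GE_{j,t}-2^{-j}\Psi_t\le30Qs+60\cdot2^jQ^2-\frac{s^2}{4\cdot2^j}\le960\cdot2^jQ^2.$$

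*Summation over levels.* By (7) and the choice of $\eta_j$, level $j$ contributes at most $963M(1+P)^{3/4}(2^jQ^2T)^{1/4}$. These terms grow geometrically and $2^m\le T/(1+P)$, so their sum is $O(M\sqrt{QT(1+P)})$. Finally, the $\xi_t$ are martingale differences bounded by 4, and Azuma's inequality gives the remaining term. ∎

### B. Proof of Theorem 2

(i) Place $r=1+\lfloor P/2\rfloor$ consecutive epochs of length $\ell=\lfloor\lceil T/2\rceil/r\rfloor$ in the rounds $t>T/2$. Since $P\le T-1$, we have $\ell\ge1$. Also, $\ell\ge T/(4r)$ and $r\ge(1+P)/3$.

Fix an epoch starting at $a$. By the pigeonhole principle, there are $\eta>0$ and $S\subseteq\{0,\dots,\ell-1\}$ with $|S|\ge\ell/\lambda$ such that $\eta\le\eta_{a+k}<2\eta$ for $k\in S$. Take $\gamma$ from Lemma 4 and $u$ from Lemma 5(i), and set $x^\star_{a+k}=A^ku$ throughout the epoch.

Because $A\mathcal X=\mathcal X$, the initial target can be chosen to enter the first epoch without noise. Each later epoch needs one disturbance of norm at most 2, so (1) holds.

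If $t-a\in S$ and $\langle\gamma,x_t^\star\rangle>0$, use the loss
$$f_t(x)=\eta_t^{-1}\langle\gamma,x_t^\star-x\rangle_+.$$
In all other rounds use $f_t=0$. These losses are convex, 1-Lipschitz, and minimized at the target. At the origin, $\eta_tg_t$ equals $-\gamma$ or $0$. In both cases $\hat x_{t+1}\in\ker A$, so by induction $x_t=0$ for all $t$.

Each epoch therefore costs at least
$$\frac1{2\eta}\sum_{k\in S}\langle\gamma,A^ku\rangle_+\ge\frac{\ell^{1/p}}{32\lambda}.$$
The claim follows from $r\ell^{1/p}\ge\frac14T^{1/p}(1+P)^{1/q}$.

(ii) Put $\ell=2T/(1+P)\ge2$, $\rho=1-1/\ell$, and $\Lambda=\ell^{2/p-1}$. We use the discounted Lyapunov sum
$$\mathcal R(x)=\sum_{k\ge0}\rho^k\Big(\frac1\ell\|A^kx\|^2+x(k)^2\Big).$$
Since $X^*$ is uniformly convex, $\|\cdot\|^2$ is continuously differentiable, and so is $\mathcal R$. We need three properties.

First, $\mathcal R(x)-\rho\mathcal R(Ax)=\|x\|^2/\ell+x(0)^2$ is convex. Hence $D(Ax,Ay)\le(1+2/\ell)D(x,y)$.

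Second, $\mathcal R$ is strongly convex. By M. Riesz's theorem [17], deleting the negative frequencies is a bounded operation on $L^p$. Apply it to an optimal representative of $A^kw$, multiply by $e^{ik\theta}$, and add $\sum_{l<k}w(l)e^{il\theta}$. The result represents $w$, so
$$\|w\|^2\le C_p\Big(\|A^kw\|^2+\sum_{l<k}w(l)^2\Big).$$
Averaging over $k$ with weights $\rho^k/\ell$ gives $\|w\|^2\le C_p\mathcal R(w)$. The divergence of $\|\cdot\|^2$ is at least $(p-1)\|x-y\|^2$ by Assumption 3. Therefore
$$D(x,y)\ge(p-1)\mathcal R(x-y)\ge c_p\|x-y\|^2.$$

Third, the Hölder and Hausdorff–Young inequalities give $\sum_k\rho^kx(k)^2\le\Lambda\|x\|^2$, so $\mathcal R(x)\le2\Lambda\|x\|^2$. By convexity, $\|\nabla\mathcal R\|_*\le8\Lambda$ on $\mathcal X$. There, $D$ is at most $18\Lambda$ and is $16\Lambda$-Lipschitz in its first argument.

The usual Mirror Descent inequality and these properties give
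$$\eta\langle g_t,x_t-x_t^\star\rangle\le D(x_t^\star,x_t)-D(x_t^\star,\hat x_{t+1})+C_p\eta^2,$$
$$D(x^\star_{t+1},x_{t+1})\le D(x_t^\star,\hat x_{t+1})+36\Lambda/\ell+16\Lambda\|v_t\|.$$
Summing yields $\mathbf{Reg}_T\le36\Lambda(1+P)/\eta+C_p\eta T$. The choice $\eta=\sqrt{\Lambda(1+P)/T}$ proves the claim. ∎

### C. Proof of Theorem 3

(i) Condition (3) says that $\mathcal R-\mathcal R\circ A$ has a nonnegative divergence, so it is convex. Hence
$$F(x)=\mathcal R(x)+\mathcal R(-x)-\mathcal R(Ax)-\mathcal R(-Ax)$$
is even and convex, and $F(cx)\le F(x)$ for $|c|\le1$. Take $u$ from Lemma 5(ii). Jensen's inequality, $Ae_0=0$, and strong convexity give, for $k<d$,
$$\mathbb EF(A^ku)\ge\mathbb EF\big(\cos(k\omega+\psi)A^ku\big)\ge F(\tfrac\beta2e_0)\ge\beta^2/4.$$
Since $A^d=0$, the sum $\sum_{k<d}F(A^ku)$ telescopes to $D(u,0)+D(-u,0)$. Thus $\sup D\ge d\beta^2/8$, as claimed.

(ii) Rescale $\mathcal R$ so that the step size is 1, and let $V$ be the worst-case regret. A linear loss in the first round shows that $V\ge1$. We may assume $V\le N/(500q)$, since otherwise the claim holds.

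We use three families of instances, with zero loss in all unspecified rounds. The first two take place while $t\le T/2$, when the dynamics is the identity.

*Step 1: the mirror map is not too steep.* For a unit functional $h$, use the loss $-\langle h,x\rangle$ for $\lfloor2V\rfloor+1$ rounds. The regret is at most $V$, so one of these rounds has $\langle h,x_t\rangle\ge\frac12$. In that round, Lemma 6(i) gives
$$\mathcal R(x_t)\le\|\nabla\mathcal R(x_t)\|_*\le\Gamma_0(x_t)\le6V.$$
As $h$ is arbitrary, the closed convex set $\{\mathcal R\le6V\}$ contains $\frac12\mathcal X$. By convexity and $\mathcal R\ge0$,
$$\|\nabla\mathcal R(y)\|_*\le24V\quad\text{and}\quad\Gamma_y(0)\le32V\qquad\text{for }\|y\|\le\tfrac14.\tag{9}$$

*Step 2: the mirror map is not too flat.* Fix a unit functional $h$ and place the target at a point $y$ with $\|y\|\le\frac14$. By Lemma 6(ii) and (9), we can steer the estimate to $y$ in at most $33V$ rounds.

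Now use the loss $|\langle h,x-y\rangle|$ for two rounds. The subgradient $h$ moves the estimate to a point $x'$ with $\langle h,x'-y\rangle\le0$. The second round, with subgradient $-h$, costs $\langle h,y-x'\rangle$. After it, $\Gamma_y\le6$, so at most seven more rounds return the estimate to $y$.

This cycle can be repeated at least $(T/2-33V)/9-1\ge T/20$ times, and no round has negative regret. Hence $\langle h,y-x'\rangle\le\mu:=20V/T$. Optimality of $x'$ gives, for all $x\in\mathcal X$,
$$\langle h,x\rangle+D(x,y)\ge\langle h,x'\rangle\ge\langle h,y\rangle-\mu.$$
Taking the supremum over $h$, we obtain $D(x,y)\ge\|x-y\|-\mu$.

Put $r=\beta/8$. Our assumption on $V$ ensures $2\mu\le r\le\frac14$. Let $\|x\|=r$ and $k=\lfloor r/(2\mu)\rfloor$. The sequence $\mathcal R(lx/k)$, $0\le l\le k$, starts at zero, its next term is at least $\mu$, and its second differences are at least $2\mu$. Therefore
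$$\mathcal R(x)\ge\mu k^2\ge b:=\frac{r^2}{16\mu}\qquad\text{whenever }\|x\|=r.\tag{10}$$

*Step 3: the dynamics erases each correction.* By (10) and convexity, $\langle\nabla\mathcal R(re_0),re_0\rangle\ge b$. By continuity, there is $s\in(0,r]$ such that $y=se_0$ and $\gamma=\nabla\mathcal R(y)$ satisfy $\langle\gamma,y\rangle=b$. By (9), $\|\gamma\|_*\le N$.

For $0\le l\le N$, let $y_l$ maximize $\frac lN\langle\gamma,x\rangle-\mathcal R(x)$ over $\mathcal X$. Then $y_0=0$, $y_N=y$, and $\langle\gamma,y_l\rangle$ is nondecreasing in $l$. It follows that $\mathcal R(y_l)\le\langle\gamma,y_l\rangle\le b$. By (10) and convexity, $\|y_l\|\le r$. So $y_l$ is interior and $\nabla\mathcal R(y_l)=l\gamma/N$. The constant gradient $-\gamma/N$ therefore carries the mirror step through $y_0,\dots,y_N$.

Let the initial target be $u\in\mathcal X$. The second half of the horizon consists of periods $k=0,\dots,d-1$ of length $N$, and the target in period $k$ is $A^ku$. If $\langle\gamma,A^ku\rangle>b$, use the loss $\frac1N\langle\gamma,A^ku-x\rangle_+$ throughout that period. Its gradient at every $y_l$ is $-\gamma/N$, so the period costs at least $\langle\gamma,A^ku\rangle-b$. It ends with the estimate at $Ay=0$. In the other periods the estimate stays at zero. Thus, for every $u\in\mathcal X$,
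$$V\ge\sum_{k<d}\big(\langle\gamma,A^ku\rangle_+-b\big).$$

For the random $u$ of Lemma 5(ii),
$$\mathbb E\langle\gamma,A^ku\rangle_+=\tfrac12\mathbb E|\langle\gamma,A^ku\rangle|\ge\tfrac\beta4\langle\gamma,e_0\rangle=\frac{\beta b}{4s}\ge2b.$$
We conclude that $V\ge db=dr^2T/(320V)$. This gives $V\ge d^{1/p-1/2}\sqrt T/(144q)$ and completes the proof. ∎
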